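\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\ve}[1]{\boldsymbol{#1}}
\newcommand{\defeq}{\doteq}
\newcommand{\ada}{\textsc{AdaBoost}}
\newcommand{\tada}{$t$-\textsc{AdaBoost}}

\title{Tempered Boosting without Switching:\\
A Short Proof of the Convergence of \tada}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\ada's training error is at most the product of its normalization
coefficients. Nock, Amid and Warmuth extended this guarantee to \tada, which
weights the examples with a tempered exponential measure. Much of their proof
deals with the truncation in the tempered exponential, which can switch a
weight off. We show that with the coefficients their theorem prescribes, the
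truncation never acts: each iteration multiplies every weight by a weighted
power mean of the same two numbers. The whole theorem, for linear and for
clamped linear classifiers, then follows from one convexity inequality and one
telescoping sum. The argument also shows that the theorem's correction factors
all equal one, that the product of normalization coefficients gives the
tempered exponential loss exactly, and that the guarantee for linear
classifiers extends to $t\in(1,2)$.
\end{abstract}

\section{Introduction}\label{sec-intro}

\ada{} has a famously short analysis \cite{fs,ss}. Its weights record the
margins of the current classifier, so the product of its normalization
coefficients bounds the training error, and convexity bounds each coefficient.

Nock, Amid and Warmuth \cite{naw} introduced \tada, in which a tempered
exponential with parameter $t\in[0,1]$ replaces the exponential. Their main
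result \cite[Theorem 2]{naw} bounds the training error of two outputs: a linear
classifier, and a variant that is clamped after every iteration. For $t<1$, the
tempered exponential is a power truncated at zero. A truncated weight forgets
the margin of its example, and a zero weight cannot be factored out in the
convexity step. The proof in \cite{naw} meets the first difficulty with a
calculus of one-sided clamped sums, and the second with substitute weights,
which leave a correction factor in the bound.

\textbf{In this paper}, we prove the same theorem, with the same algorithm and
coefficients, by showing that neither difficulty arises. A one-line identity
writes the quantity to be truncated as a convex combination of two non-negative
numbers. This identity keeps the weights positive, it telescopes to the margins,
and it is already in the form that the convexity step requires. It also shows
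that the training margins of the linear classifier never exceed the clamping
threshold, so clamping can only raise them.

Proofs are in the Appendix and use no result of \cite{naw}. The complete proof
of the theorem consists of Sections \ref{proof-step} and \ref{proof-main}.

\section{Related work}\label{sec-rel}

Bounding the error by a product of normalization coefficients, and each
coefficient by a chord of a convex function, is the method of Schapire and
Singer \cite{ss}, building on Freund and Schapire \cite{fs}. Both \cite{naw} and
the present proof follow this outline. Weight multipliers that are affine in the
edge, as ours are at $t=0$, appear in the real-valued booster of Nock and
Nielsen \cite{nn}. Tempered exponential measures come from \cite{anw}.

The closest work is \cite{naw} itself, which contains the only earlier proof
that we know of. We keep its rescalings of the edges and of the weights, and our
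convexity step is its chord bound. That paper also proves a bound on the update
coefficients. Its Section 7 reports that no weight switched off in the
experiments and names this bound as a probable cause, while leaving open that
weights switch off in longer runs. What we add is the proof that they cannot,
and the simplification of the analysis that results.

\section{Definitions}\label{sec-defs}

Fix $t<2$, and write $s\defeq 1-t$, $t^*\defeq 1/(2-t)=1/(1+s)$,
$[z]_+\defeq\max\{0,z\}$ and $[m]\defeq\{1,\dots,m\}$. For $t\neq1$, let
\[
\log_t z\defeq\frac{z^s-1}{s},\qquad
\exp_t z\defeq[1+sz]_+^{1/s},\qquad
M_s(a,b)\defeq\Big(\frac{a^s+b^s}{2}\Big)^{1/s}.
\]
At $t=1$ these stand for $\log z$, $\exp z$ and $\sqrt{ab}$. We also need
\[
K_t(z)\defeq\frac{1-z^2}{M_s(1-z,1+z)}.
\]
Vectors are in boldface, and functions and inequalities apply to them
coordinatewise. The \emph{co-simplex} $\tilde\Delta_m$ is the set of
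$\ve q\geq\ve 0$ in $\mathbb R^m$ whose \emph{co-density}
$\ve p\defeq\ve q^{1+s}$ sums to one. For $t\neq 1$, the definitions give
\begin{equation}\label{eq-update}
\exp_t(\log_t q-v)=[q^s-sv]_+^{1/s}.
\end{equation}
The algorithm of \cite{naw} writes this update as
$q\otimes_t\exp_t(-v)=[q^s+[1-sv]_+-1]_+^{1/s}$. For $t<1$ and $q\in[0,1]$ this
is the same number: the formulas coincide if $sv\leq1$, and both vanish
otherwise.

\section{The tempered update as a power mean}\label{sec-step}

We first look at a single iteration that starts from positive weights.

\begin{lemma}\label{lem-step}
Let $t<1$, let $\ve q\in\tilde\Delta_m$ with $\ve q>\ve 0$, and let
$\ve u\in\mathbb R^m\setminus\{\ve 0\}$. Set
\[
R\defeq\max_i\frac{|u_i|}{q_i^s},\qquad
r_i\defeq\frac{u_i}{Rq_i^s}\in[-1,1],\qquad
\rho\defeq\frac{\ve q^\top\ve u}{R}.
\]
Then $\rho\in[-1,1]$. Set further
\[
a\defeq\frac{1-\rho}{M_s(1-\rho,1+\rho)},\qquad
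b\defeq\frac{1+\rho}{M_s(1-\rho,1+\rho)},\qquad
\mu\defeq-\frac{\log_t a}{R}.
\]
The updated weights $\hat q_i\defeq\exp_t(\log_t q_i-\mu u_i)$ satisfy
\begin{equation}\label{eq-key}
\hat q_i^{\,s}\;=\;q_i^s-s\mu u_i\;=\;
q_i^s\cdot\Big(\frac{1+r_i}{2}\,a^s+\frac{1-r_i}{2}\,b^s\Big).
\end{equation}
Moreover, {\rm(i)} $\hat{\ve q}>\ve 0$ if $|\rho|<1$ and $\hat{\ve q}=\ve 0$ if
$|\rho|=1$, and {\rm(ii)} $\sum_i\hat q_i^{\,2-t}\leq K_t(\rho)$.
\end{lemma}

\noindent(Proof in Appendix, Section \ref{proof-step}) In words,
$\hat q_i/q_i$ is a weighted power mean of $a$ and $b$. Weights can therefore
vanish only all at once, in which case there is no next iteration.

\section{Convergence for linear and clamped linear classifiers}\label{sec-main}

\paragraph{Models} Let $\mathcal S=\{(\ve x_i,y_i):i\in[m]\}$ be a sample with
labels $y_i=\pm1$. The empirical risk $F_{0/1}(H,\mathcal S)$ of a real-valued
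classifier $H$ is the fraction of indices $i$ with
$\mathrm{sign}(H(\ve x_i))\neq y_i$, under any convention for
$\mathrm{sign}(0)$. Given real-valued weak classifiers $h_j$, real coefficients
$\alpha_j$ and a threshold $\delta\in[0,\infty]$, the linear and clamped linear
classifiers are defined by $H_0=H_0^{(\delta)}=0$ and
\[
H_j\defeq H_{j-1}+\alpha_jh_j,\qquad
H_j^{(\delta)}\defeq c_\delta\big(H_{j-1}^{(\delta)}+\alpha_jh_j\big),
\]
where $c_\delta(z)\defeq\min\{\delta,\max\{-\delta,z\}\}$.

\paragraph{The algorithm and its convergence} \tada{} starts from
$\ve q_1\defeq m^{-t^*}\ve 1\in\tilde\Delta_m$. At iteration $j\in[J]$, it
receives $h_j$, sets $u_{ji}\defeq y_ih_j(\ve x_i)$, and computes
\begin{equation}\label{eq-algo}
\hat q_{ji}\defeq\exp_t(\log_t q_{ji}-\mu_ju_{ji}),\qquad
Z_j\defeq\Big(\sum_i\hat q_{ji}^{\,2-t}\Big)^{t^*},\qquad
\ve q_{j+1}\defeq\frac{\hat{\ve q}_j}{Z_j}.
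\end{equation}
We recall the coefficients of \cite{naw} in full, with their provision for zero
weights. Let $m_j^\dagger$ count the zero coordinates of $\ve q_j$, and let
\[
R_j\defeq\max_{i:\,q_{ji}>0}\frac{|u_{ji}|}{q_{ji}^s},\qquad
q_j^\dagger\defeq\max_{i:\,q_{ji}=0}\Big(\frac{|u_{ji}|}{R_j}\Big)^{1/s},\qquad
\rho_j\defeq\frac{\sum_iq'_{ji}u_{ji}}
{\big(1+m_j^\dagger(q_j^\dagger)^{2-t}\big)R_j}.
\]
Here $\ve q'_j$ is $\ve q_j$ with its zeros replaced by $q_j^\dagger$, and
$q_j^\dagger\defeq0$ if there are none. The coefficients are
\begin{equation}\label{eq-coef}
\mu_j\defeq-\frac1{R_j}\log_t\frac{1-\rho_j}{M_s(1-\rho_j,1+\rho_j)},\qquad
\alpha_j\defeq m^{1-t^*}\Big(\prod_{k<j}Z_k\Big)^{s}\mu_j.
\end{equation}
A run of $J$ iterations presupposes that these expressions are defined:
$R_j>0$ for $j\leq J$, $Z_j>0$ for $j<J$, and $|\rho_j|\neq1$ if $t\geq1$. We
allow $Z_J=0$, since the classifiers do not depend on $\ve q_{J+1}$.

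\begin{theorem}\label{th-main}
Let $t\leq1$. In every run of \tada{} with the coefficients \eqref{eq-coef}, we
have $m_j^\dagger=0$ and $\rho_j\in[-1,1]$ for all $j\in[J]$. For both $H=H_J$
and $H=H_J^{(1/(1-t))}$,
\begin{equation}\label{eq-main}
F_{0/1}(H,\mathcal S)\;\leq\;
\frac1m\sum_i\exp_t^{2-t}\big(-y_iH_J(\ve x_i)\big)\;=\;
\prod_{j=1}^JZ_j^{2-t}\;\leq\;\prod_{j=1}^JK_t(\rho_j).
\end{equation}
In particular, the guarantee of {\rm\cite[Theorem 2]{naw}} holds:
\[
F_{0/1}(H,\mathcal S)\;\leq\;\prod_{j=1}^JZ_j^{2-t}\;\leq\;
\prod_{j=1}^J\big(1+m_j^\dagger(q_j^\dagger)^{2-t}\big)\,K_t(\rho_j).
\]
\end{theorem}

\noindent(Proof in Appendix, Section \ref{proof-main}) To turn the theorem into
a rate, \cite{naw} use the following estimate for $t\in[0,1)$. We prove it on a
wider range.

\begin{lemma}\label{lem-rate}
For $t\in[0,2)$ and $|z|<1$, we have $K_t(z)\leq\exp(-z^2/(2t^*))$.
\end{lemma}

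\noindent(Proof in Appendix, Section \ref{proof-rate}) We draw the consequences
on each side of $t=1$.

\paragraph{Case $0\leq t\leq1$:} Suppose $|\rho_j|\geq\gamma>0$ for all $j$.
By Theorem \ref{th-main} and Lemma \ref{lem-rate} (and $K_t(\pm1)=0$ for $t<1$),
both classifiers have empirical risk at most $\varepsilon$ once
\begin{equation}\label{eq-rate}
J\geq\frac{2t^*}{\gamma^2}\log\frac1\varepsilon.
\end{equation}
This rate is stated in \cite{naw} under the additional hypothesis that no weight
switches off. That hypothesis can now be dropped.

\paragraph{Case $1<t<2$:} The experiments of \cite[Section 7]{naw} at $t=1.1$
suggested that boosting persists beyond the range of their theorem. For linear
classifiers, our proof covers this case as well. The update must be read in the
form \eqref{eq-algo}, which for $t>1$ can differ from the form with $\otimes_t$.

\begin{corollary}\label{cor-large}
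Let $t\in(1,2)$. In every run of \eqref{eq-algo} with the coefficients
\eqref{eq-coef}, all weights are positive and finite, and \eqref{eq-main} holds
for $H=H_J$. Hence the rate \eqref{eq-rate} also holds for $H_J$.
\end{corollary}

\noindent(Proof in Appendix, Section \ref{proof-large})

\paragraph{The tempered exponential loss} The average in \eqref{eq-main} is the
tempered exponential loss of $H_J$. In \cite{naw}, it is linked to the
normalization coefficients when the weak classifiers have small enough
magnitude. The equality in \eqref{eq-main} needs no such condition. Margin
bounds, which the proceedings version of \cite{naw} also considers, follow from
Markov's inequality. For $t<1$ and $\tau<1/s$, the fraction of examples with
$y_iH_J(\ve x_i)\leq\tau$ is at most $(\prod_jZ_j)^{2-t}/\exp_t^{2-t}(-\tau)$.
By \eqref{eq-clamp} in the Appendix, the same holds for the clamped classifier.

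\section{Discussion: what the proof no longer needs}\label{sec-disc}

The original argument \cite[Appendix II.2]{naw} has six lemmas for the theorem
and a seventh for the rate. Table \ref{tab-compare} lists what replaces its
parts. The auxiliary objects (one-sided clamped sums, tempered subtraction,
substitute weights) play no role in the new proof.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.52\textwidth}p{0.38\textwidth}}
\toprule
In \cite{naw} & Here\\
\midrule
Unravelling the weights through nested truncations and tempered subtraction
& An ordinary telescoping sum, \eqref{eq-tele}\\[3pt]
Two one-sided clamped sums, their sandwich lemma, and one risk lemma per
classifier
& The one-line induction \eqref{eq-clamp}\\[3pt]
Separate chord bounds for positive and zero weights
& A single case, \eqref{eq-jensen}\\[3pt]
Solving for $\mu_j$ and checking its range
& The relation $a^s+b^s=2$\\[3pt]
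A lemma on the range of $\rho_j$
& $\rho_j$ is an average of the $r_i$\\
\bottomrule
\end{tabular}
\caption{The two proofs of the convergence theorem.}\label{tab-compare}
\end{table}

Positivity of the weights is a property of the coefficients \eqref{eq-coef}.
Other choices of $\mu_j$ can switch weights off, and the intermediate lemmas of
\cite{naw} give $F_{0/1}(H,\mathcal S)\leq\prod_jZ_j^{2-t}$ for those choices
too. This is not part of the theorem, but Section \ref{proof-any} recovers it in
a few lines.

\section{Conclusion}\label{sec-conc}

With its prescribed coefficients, \tada{} is a multiplicative weights algorithm
whose multipliers are power means, where those of \ada{} are geometric means.
Seen in this way, it has an analysis about as short as that of \ada. We have
left the assumption $|\rho_j|\geq\gamma$ of \cite{naw} unchanged. For $t<1$ the
scale $R_j$ can grow as weights become small, so relating this assumption to the
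classical weak learning assumption is a separate question.

\newpage
\appendix
\renewcommand\thesection{\Roman{section}}
\renewcommand\thesubsection{\thesection.\arabic{subsection}}

\begin{center}{\Huge Appendix}\end{center}

\section{Proof of the convergence theorem}

\subsection{Proof of Lemma \ref{lem-step}}\label{proof-step}

The numbers $p_i=q_i^{1+s}$ are positive and sum to one, so
$\rho=\sum_ip_ir_i\in[-1,1]$. The definition of $M_s$ gives $a^s+b^s=2$, hence
$s\mu R=1-a^s=(b^s-a^s)/2$. Therefore
\[
q_i^s-s\mu u_i=q_i^s\,(1-s\mu R\,r_i)
=q_i^s\Big(\frac{1+r_i}{2}\,a^s+\frac{1-r_i}{2}\,b^s\Big).
\]
This is non-negative, so the truncation in \eqref{eq-update} has no effect, and
\eqref{eq-key} follows.

(i) If $|\rho|<1$, then $a,b>0$, and \eqref{eq-key} is positive for every $i$.
If $\rho=1$, then $a=0$ and every $r_i$ equals $1$, so $\hat{\ve q}=\ve0$. If
$\rho=-1$, then $b=0$ and every $r_i$ equals $-1$, with the same conclusion.

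(ii) Apply the convex function $z\mapsto z^{(1+s)/s}$ to \eqref{eq-key} and sum
over $i$:
\begin{equation}\label{eq-jensen}
\sum_i\hat q_i^{\,1+s}\leq
\sum_ip_i\Big(\frac{1+r_i}{2}\,a^{1+s}+\frac{1-r_i}{2}\,b^{1+s}\Big)
=\frac{1+\rho}{2}\,a^{1+s}+\frac{1-\rho}{2}\,b^{1+s}.
\end{equation}
Since $(1+\rho)a=(1-\rho)b=K_t(\rho)$, the right-hand side is
$K_t(\rho)(a^s+b^s)/2=K_t(\rho)$. \qed

\subsection{Proof of Theorem \ref{th-main}}\label{proof-main}

Let $t<1$. The endpoint $t=1$ is treated last.

\paragraph{Weights} We have $\ve q_1>\ve0$. If $\ve q_j>\ve0$, then
$m_j^\dagger=0$, so $R_j,\rho_j,\mu_j$ are the $R,\rho,\mu$ of Lemma
\ref{lem-step} for $(\ve q_j,\ve u_j)$. If also $j<J$, then $Z_j>0$, and (i)
gives $\ve q_{j+1}>\ve0$. By induction, the lemma applies at every iteration.
Its part (ii) reads $Z_j^{2-t}\leq K_t(\rho_j)$, which gives the last inequality
of \eqref{eq-main}.

\paragraph{Margins} Let $\beta_j\defeq m^{t^*}\prod_{k<j}Z_k$, so that
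$\alpha_j=\beta_j^s\mu_j$ because $st^*=1-t^*$. Put $w_{0i}\defeq1$ and
$w_{ji}\defeq\beta_j\hat q_{ji}$. Then $\beta_jq_{ji}=w_{(j-1)i}$ for all
$j\in[J]$. Multiplying the first equality of \eqref{eq-key} by $\beta_j^s$ gives
$w_{ji}^s=w_{(j-1)i}^s-s\alpha_ju_{ji}$, which telescopes to
\begin{equation}\label{eq-tele}
w_{ji}^s=1-s\,y_iH_j(\ve x_i).
\end{equation}
Thus $w_{Ji}=\exp_t(-y_iH_J(\ve x_i))$, and the equality in \eqref{eq-main} is
\begin{equation}\label{eq-mass}
\frac1m\sum_iw_{Ji}^{2-t}=\frac{(\beta_JZ_J)^{2-t}}{m}=\prod_{j=1}^JZ_j^{2-t}.
\end{equation}

\paragraph{Classifiers} Let $\delta\defeq1/s$. By \eqref{eq-tele},
$y_iH_j(\ve x_i)\leq\delta$ for all $i$ and $j$. The map $c_\delta$ is odd and
non-decreasing, and $c_\delta(z)\geq z$ for $z\leq\delta$. Induction on $j$
therefore gives
\begin{equation}\label{eq-clamp}
y_iH_j^{(\delta)}(\ve x_i)
=c_\delta\big(y_iH_{j-1}^{(\delta)}(\ve x_i)+\alpha_ju_{ji}\big)
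\geq c_\delta\big(y_iH_j(\ve x_i)\big)\geq y_iH_j(\ve x_i).
\end{equation}
So if either classifier errs on example $i$, then $y_iH_J(\ve x_i)\leq0$, and
$w_{Ji}\geq1$ by \eqref{eq-tele}. Both empirical risks are thus at most
\eqref{eq-mass}. This proves the theorem for $t<1$.

\paragraph{The endpoint $t=1$} This is the classical case \cite{ss}. The weights
are positive, and $\delta=\infty$ makes the two classifiers equal. In the
notation of Lemma \ref{lem-step}, $ab=1$ and
$\hat q_i=q_i\,a^{(1+r_i)/2}\,b^{(1-r_i)/2}$. The weighted AM--GM inequality
gives \eqref{eq-jensen} with $s=0$, hence $Z_j\leq K_1(\rho_j)$. Finally,
$w_{ji}=w_{(j-1)i}\exp(-\alpha_ju_{ji})$ gives $w_{Ji}=\exp(-y_iH_J(\ve x_i))$,
and \eqref{eq-mass} concludes as before. \qed

\section{Proofs of the additional results}

\subsection{Proof of Lemma \ref{lem-rate}}\label{proof-rate}

We use the hyperbolic substitution that is standard for means of two numbers
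(see, e.g., \cite{sandor}). As $K_t$ is even, take $z=\tanh x$ with $x\geq0$.
Then $1\pm z=e^{\pm x}/\cosh x$, so
\[
f(x)\defeq-\log K_t(\tanh x)=\log\cosh x+\frac1s\log\cosh(sx),
\]
where the last term is $0$ if $s=0$. Since $-1<s\leq1$, we have
$\cosh(sx)\leq\cosh x$ and $\sinh((1+s)x)\geq(1+s)x\geq(1+s)\tanh x$. Hence
\[
f'(x)=\tanh x+\tanh(sx)=\frac{\sinh((1+s)x)}{\cosh x\,\cosh(sx)}
\geq(1+s)\,\frac{\tanh x}{\cosh^2x}.
\]
Integrating from $f(0)=0$ gives $f(x)\geq(1+s)z^2/2=z^2/(2t^*)$. \qed

\subsection{Proof of Corollary \ref{cor-large}}\label{proof-large}

Now $-1<s<0$, and a run has $|\rho_j|\neq1$. Starting from positive weights, we
again have $\rho=\sum_ip_ir_i$, so $|\rho|<1$ and $a,b>0$. The computation of
\eqref{eq-key} does not use the sign of $s$. Its right-hand side is positive, so
the new weights are positive and finite. The function $z\mapsto z^{(1+s)/s}$ has
a negative exponent and is convex on $(0,\infty)$, so \eqref{eq-jensen} and (ii)
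hold. The derivations of \eqref{eq-tele} and \eqref{eq-mass} are unchanged. If
$y_iH_J(\ve x_i)\leq0$, then \eqref{eq-tele} gives $0<w_{Ji}^s\leq1$, so again
$w_{Ji}\geq1$. This proves \eqref{eq-main} for $H_J$, and Lemma \ref{lem-rate}
gives the rate. \qed

\subsection{Arbitrary update coefficients}\label{proof-any}

Let $t<1$, let the $\mu_j$ be any reals, and keep $\alpha_j=\beta_j^s\mu_j$.
Identity \eqref{eq-mass} still holds, and \eqref{eq-update} gives
$w_{ji}^s=[w_{(j-1)i}^s-s\alpha_ju_{ji}]_+$. We compare with this truncated
recursion as in the analysis of regret matching$^+$ \cite{tbjb}. Fix $i$, and
let $(d_j)$ be either of the sequences $1-s\,y_iH_j(\ve x_i)$ and
$1-s\,y_iH_j^{(1/s)}(\ve x_i)$. In both cases, $d_0=1$ and
\[
d_j\leq[d_{j-1}-s\alpha_ju_{ji}]_+,
\]
where the clamped case uses $c_{1/s}(z)\geq\min\{1/s,z\}$. By induction,
$d_j\leq w_{ji}^s$. An error on example $i$ forces $d_J\geq1$, hence
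$w_{Ji}\geq1$. By \eqref{eq-mass}, both classifiers satisfy
$F_{0/1}(H,\mathcal S)\leq\prod_jZ_j^{2-t}$. \qed

\end{document}
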